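# PSEUDO-TRANSIENT CONTINUATION AND THE COST OF PARABOLIZING A CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** When pseudo-transient continuation is applied to a flow with an elliptic constraint, the constraint can be kept algebraic or given an artificial time derivative. Coffey, Kelley, and Keyes reported a cavity problem in which the first choice halves the number of steps. We show that, as the initial time step tends to zero, this advantage can be unbounded.

Our example is a Galerkin discretization of their equations in a square cavity heated from above. Let $R$ be the Rayleigh number and $\varepsilon\le1$ the coefficient of the artificial derivative. The differential-algebraic form converges for every $R$ and every initial iterate if the initial step is small. With no-slip walls, on sufficiently fine discretizations, the parabolized steady state is stable for $\varepsilon\le cR^{-3/4}$ and unstable for $\varepsilon\ge CR^{-3/4}$. In the unstable case the ratio of the step counts tends to infinity for almost every initial iterate. With stress-free walls and $\varepsilon=1$, the exact threshold for global attraction is $R=64\pi^4$. Just above it, the parabolized iteration with a small initial step fails to converge from almost every point of a prescribed bounded set.

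**Key words.** pseudo-transient continuation, differential-algebraic equations, false transient method, lower bounds, Boussinesq equations

**AMS subject classifications.** 65H10, 65L80, 65N12, 76D50

**1. Introduction.** Pseudo-transient continuation (Ψtc) looks for a steady state of $DX'=-F(X)$ by the iteration

$$X_{n+1}=X_n-(\delta_n^{-1}D+F'(X_n))^{-1}F(X_n),\qquad \delta_n=\delta_0\frac{\|F(X_0)\|}{\|F(X_n)\|}. \tag{1.1}$$

The step rule is switched evolution relaxation [11]. We fix $\bar\delta>0$, take $\delta_0\le\bar\delta$, and change to Newton's method at the first index $N$ with $\delta_N>\bar\delta$. If the iteration never reaches such an index, we put $N=\infty$. Every run that converges to a root has $N<\infty$, so $N$ measures the cost of globalization.

The roots of $F$ do not depend on $D$, but $N$ does. This paper asks how much can be lost by filling in a zero block of $D$.

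**1.1. Constrained and Parabolized Dynamics.** Kelley and Keyes [7] proved convergence of Ψtc for ordinary differential equations (ODEs) when $\delta_0$ is small. Coffey, Kelley, and Keyes [2] treated differential-algebraic equations (DAEs) of index one. Nonsmooth and projected versions followed in [3, 8]. These results assume that the chosen dynamics converge to the steady state, and so they do not compare different choices of $D$.

The comparison in [2] is experimental. For a velocity-vorticity model of a heated cavity, both the DAE and the fully parabolized form converge, and the DAE needs half as many steps. The motivation given there for keeping the constraint is to avoid waves of acoustic type.

Parabolizing an elliptic equation in a convection problem is the false transient method of Mallinson and de Vahl Davis [10]. The closest rigorous work we know is that of Kagei and Nishida [6], surveyed in [5]. They compare the stability of Boussinesq steady states with their stability under a different relaxation, artificial compressibility, when its parameter is sufficiently small. Welander and Holmåker [14] showed that a physical diffusive lag can excite oscillations in a stably stratified fluid. We know of no earlier matching upper and lower bounds for the admissible false transient coefficient in a no-slip cavity.

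**1.2. A Stratified Cavity.** On $\Omega=(0,1)^2$, with $J(\psi,q)=\psi_yq_x-\psi_xq_y$ and $R,\mathrm{Pr}>0$, consider

$$\begin{aligned}\varepsilon\psi_t-\Delta\psi-\omega&=0,\\ \omega_t-\Delta\omega+J(\psi,\omega)-R\theta_x&=0,\\ \theta_t-\Delta\theta+\mathrm{Pr}\,J(\psi,\theta)-\psi_x&=0.\end{aligned}\tag{1.2}$$

We require $\theta=0$ at $y=0,1$ and $\theta_x=0$ at $x=0,1$. The walls are either *no-slip* ($\psi=\partial_n\psi=0$) or *stress-free* ($\psi=\omega=0$).

Put $u=\psi_y$, $v=-\psi_x$, $T=y+\mathrm{Pr}\,\theta$, and $R=\mathrm{Gr}\,\mathrm{Pr}$. Differentiating the first equation shows that for $\varepsilon=1$ we obtain a solution of the parabolized system (3.5)–(3.8) of [2], with $\omega=v_x-u_y$ on the walls. For $\varepsilon=0$ we obtain a solution of the DAE used there.

Write $N_\varepsilon$ for the step count on a Galerkin discretization of (1.2). We prove that $N_0=O(1/\delta_0)$ for every $R$ and every initial iterate. Whenever the parabolized steady state is unstable, we prove that $N_\varepsilon/N_0\to\infty$ as $\delta_0\to0$, for almost every initial iterate. For $0<\varepsilon\le1$, the onset of instability is as follows.

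| Walls | Stable | Unstable |
|---|---|---|
| stress-free | $\varepsilon R<16\pi^4(1+\varepsilon)^2$ | $\varepsilon R>16\pi^4(1+\varepsilon)^2$ |
| no-slip, fine discretization | $\varepsilon R^{3/4}\le c$ | $\varepsilon R^{3/4}\ge C$ |

Thus no fixed $\varepsilon\in(0,1]$ is safe for all $R$. The mechanism is not acoustic, since $u_x+v_y=0$ identically. Heuristically, the lag of $\psi$ behind $\omega$ feeds an internal gravity wave at a rate of order $\varepsilon R$, while no-slip boundary layers damp it at a rate of order $R^{1/4}$.

Our cavity differs from the experiment in [2], which has a moving lid, lateral heating, and upwind differences. Our lower bounds concern small $\delta_0$, which is the regime of the convergence theory. They do not exclude success with large steps.

Section 2 relates $N$ to the dynamics, and § 3 treats the two kinds of walls.

**2. Ψtc for Systems with Linear Constraints.** We need an asymptotic step count, including for inconsistent initial iterates, so we argue directly. The division into local and global phases follows [2, 7].

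ASSUMPTION 2.1.

1. *$X=(z,z_a)$, $F=(f,g)$, and $D=\mathrm{diag}(V,0)$ with $V$ constant and nonsingular. The algebraic block may be absent.*
2. *$g$ is linear and $\partial g/\partial z_a$ is nonsingular.*
3. *$F$ is smooth, and $0$ is its only root.*

Let $\hat X(z)$ be the solution of $g=0$ with differential part $z$, and put $G(z)=V^{-1}f(\hat X(z))$. The DAE reduces to $z'=-G(z)$. We call the origin *stable* if all eigenvalues of $-G'(0)$ have negative real part, and *unstable* if one has positive real part. We norm the $z$-space so that $\|G(z)\|=\|F(\hat X(z))\|$.

Fix $X_0\ne0$ and let $h=\delta_0\|F(X_0)\|$. Since $g$ is linear, $g(X_n)=0$ for $n\ge1$. Eliminating $z_a$ from (1.1) gives $z_1=z_0+O(h)$ and

$$z_{n+1}=z_n-(\delta_n^{-1}I+G'(z_n))^{-1}G(z_n),\qquad \delta_n=h/\|G(z_n)\|,\qquad 1\le n<N. \tag{2.1}$$

**2.1. Local Convergence.**

LEMMA 2.1. *Let Assumption 2.1 hold and let the origin be stable. There are a norm $|\cdot|$ and $r,c>0$ such that, if $1\le n<N$ and $|z_n|\le r$, the next step is defined and $|z_{n+1}|\le|z_n|-ch$.*

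*Proof.* Choose an inner product and $\beta,r>0$ so that, for $|z|\le r$,

$$\langle G'(z)p,p\rangle\ge\beta|p|^2,\qquad |G'(z)z-G(z)|\le\beta|z|/2.$$

We have $(I+\delta_nG'(z_n))z_{n+1}=z_n+\delta_n(G'(z_n)z_n-G(z_n))$. Hence

$$|z_n|-|z_{n+1}|\ge\frac{\beta\delta_n|z_n|}{2(1+\beta\bar\delta)}\ge ch,$$

because $\|G(z)\|=O(|z|)$. □

**2.2. Global Convergence and Its Cost.** Let $z(t)$ be the maximal forward solution from $z_0$, and let $L=\int\|G(z(t))\|\,dt$ be its length.

THEOREM 2.2. *Let Assumption 2.1 hold.*

1. *If the origin is stable and $z(t)\to0$, then Ψtc converges for small $\delta_0$, and $\delta_0N\to L/\|F(X_0)\|<\infty$ as $\delta_0\to0$.*
2. *If $z(t)\not\to0$, then $\delta_0N\to\infty$. When the origin is unstable, this holds for almost every $X_0$.*

*Proof.* On a compact set that avoids $0$, and for small $h$, no switch occurs and (2.1) reads

$$z_{n+1}=z_n-hG(z_n)/\|G(z_n)\|+O(h^2). \tag{2.2}$$

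Up to $O(h^2)$, this is Euler's method for the trajectory parametrized by length. So for each $l<L$ we have $N>l/h$ for small $h$, and $z_{\lfloor l/h\rfloor}$ tends to the point at length $l$. In particular $\liminf hN\ge L$.

In case 1 the decay is exponential, so $L<\infty$. Given $r'\in(0,r)$, the iterates reach $|z|\le r'$ within $L/h+1$ steps when $h$ is small. Lemma 2.1 allows at most $r'/(ch)+1$ further steps. Hence $hN\to L$. Also $|z_N|\le r$ and $\|G(z_N)\|<h/\bar\delta$, so $X_N\to0$ as $h\to0$. Since $F'(0)$ is nonsingular, Newton's method converges from $X_N$.

A trajectory of finite length converges to a root of $G$, so $L=\infty$ in case 2. If the origin is unstable, every trajectory tending to it eventually lies in a local center-stable manifold of positive codimension [12, Theorem III.7]. The preimages of this manifold under the flow at integer times form a null set. □

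**3. The Cavity Examples.** From now on $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$ when applied to functions. Let $\Psi$ and $\Theta$ be finite-dimensional spaces of smooth functions on $\bar\Omega$, and let $W=\Psi+\Delta\Psi$. We seek $X=(\psi,\omega,\theta)\in\Psi\times W\times\Theta$ with

$$\begin{aligned}\varepsilon\psi'-\Delta\psi-\omega&=0&&\text{in }W,\\ (\omega',\varphi)-(\omega,\Delta\varphi)+(J(\psi,\omega)-R\theta_x,\varphi)&=0&&(\varphi\in\Psi),\\ (\theta',\vartheta)+(\nabla\theta,\nabla\vartheta)+(\mathrm{Pr}\,J(\psi,\theta)-\psi_x,\vartheta)&=0&&(\vartheta\in\Theta).\end{aligned}\tag{3.1}$$

The spaces depend on an integer $M\ge2$.

- *Stress-free walls.* $\Psi$ is spanned by $e_{mn}=2\sin m\pi x\sin n\pi y$ with $1\le m,n\le M$. The space $\Theta$ is spanned by $2\cos m\pi x\sin n\pi y$ with $0\le m\le M$ and $1\le n\le M$.
- *No-slip walls.* The spaces increase with $M$. Their unions are dense subspaces of $H_0^2$ and of $\{\theta\in H^1:\theta=0\text{ at }y=0,1\}$, respectively. Polynomials are one choice.

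The residual $F$ does not depend on $\varepsilon$, and any fixed norm may be used in (1.1). We abbreviate $\lambda=\pi^2(m^2+n^2)$.

PROPOSITION 3.1. *System (3.1) satisfies Assumption 2.1 for all $\varepsilon\ge0$. For $\varepsilon=0$, every $R>0$, and every $X_0\ne0$, Ψtc converges for small $\delta_0$, and $\delta_0N_0$ has a finite limit.*

*Proof.* The differential unknowns are $\theta$, the orthogonal projection of $\omega$ on $\Psi$, and also $\psi$ if $\varepsilon>0$. For $\varepsilon>0$ the constraint is the component of $\Delta\psi+\omega=0$ in $W\ominus\Psi$. For $\varepsilon=0$ it is this whole equation. In both cases it is linear and determines the other unknowns uniquely, since $-(\Delta\psi,\psi)=\|\nabla\psi\|^2$.

For $\varepsilon=0$, take $\varphi=\psi$ and $\vartheta=R\theta$. The transport terms vanish and the buoyancy terms cancel, leaving

$$\tfrac12\tfrac{d}{dt}\big(\|\nabla\psi\|^2+R\|\theta\|^2\big)=-\|\Delta\psi\|^2-R\|\nabla\theta\|^2 .$$

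The linearization satisfies the same identity. So $0$ is the only root of $F$, and for $\varepsilon=0$ it is stable and attracts every trajectory. Apply Theorem 2.2. □

**3.1. Stress-free Walls.** Here the modes decouple in the linearization. The Lyapunov function below follows the diagonal stability approach to cyclic feedback systems [1, 4]. We must choose its weights so that the transport terms drop out without weakening the threshold.

THEOREM 3.2. *Consider (3.1) with stress-free walls and $\varepsilon>0$.*

1. *The origin is stable if $\varepsilon R<16\pi^4(1+\varepsilon)^2$. If $\varepsilon R>16\pi^4(1+\varepsilon)^2$, it is unstable, and $N_\varepsilon/N_0\to\infty$ as $\delta_0\to0$ for almost every $X_0$.*
2. *Let $\varepsilon=1$. All trajectories tend to $0$ if and only if $R\le64\pi^4$. If $R<64\pi^4$, then for every $X_0\neq0$, Ψtc converges for small $\delta_0$ and $\delta_0N_1$ has a finite limit.*
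3. *Let $\varepsilon=1$, and fix $M$, $\mathrm{Pr}$, and a bounded set $B$. There is $R_1>64\pi^4$ with the following property. If $64\pi^4<R<R_1$, then for almost every $X_0\in B$ and all sufficiently small $\delta_0$, the iterates are bounded, $\inf\delta_n>0$, and $N_1=\infty$.*

*Proof.* Temperature modes with $m=0$ decay in the linearization. For $m\ge1$, the eigenvalues of mode $(m,n)$ solve

$$(\varepsilon s+\lambda)(s+\lambda)^2+\pi^2m^2R=0. \tag{3.2}$$

By the Routh–Hurwitz criterion, all roots have negative real part if $\varepsilon\pi^2m^2R<2(1+\varepsilon)^2\lambda^3$. If the inequality is strictly reversed, a nonreal pair has positive real part. The minimum of $\lambda^3/(\pi m)^2$ is $8\pi^4$, attained only at $(1,1)$. Part 1 follows from Theorem 2.2 and Proposition 3.1.

For part 2, let $R\le 64\pi^4$ and $\varrho=(\pi^2R)^{1/3}$, and set

$$E=\tfrac12\sum m\varrho^2\psi_{mn}^2+\tfrac12\|\omega\|^2+\frac{\varrho^4}{2\pi^2}\|\theta\|^2 .$$

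Since $(J(\psi,q),q)=0$, only linear terms contribute to $E'$. Modes with $m=0$ contribute negative definite terms. For $m\ge1$ put

$$(\xi_1,\xi_2,\xi_3)=(\sqrt m\,\varrho\psi_{mn},\ \omega_{mn},\ \varrho^2\theta_{mn}/\pi),\qquad b=m\varrho/\lambda,\qquad a=b/\sqrt m .$$

The linear dynamics are

$$\xi_1'=\lambda(-\xi_1+a\xi_2),\qquad \xi_2'=\lambda(-\xi_2-b\xi_3),\qquad \xi_3'=\lambda(-\xi_3+a\xi_1).$$

The mode therefore contributes $-\lambda Q$ to $E'$, where

$$Q=\Big(\xi_1-\frac a2(\xi_2+\xi_3)\Big)^2+\frac{2+b-a^2}{4}(\xi_2+\xi_3)^2+\frac{2-b}{4}(\xi_2-\xi_3)^2 .$$

Now $b\le4m/(m^2+n^2)\le2$ and $2+b-a^2\ge(2-b)(1+b)$. So $Q$ is positive definite unless $R=64\pi^4$ and $m=n=1$, in which case $Q=(\xi_1-\xi_2-\xi_3)^2$.

In that case, consider a trajectory on which $E'\equiv0$. It contains only the mode $(1,1)$, so

$$J(\psi,\omega)=0,\qquad J(\psi,\theta)=-2\pi^2\psi_{11}\theta_{11}\sin2\pi y .$$

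As $\sin2\pi y\in\Theta$, this forces $\xi_1\xi_3\equiv0$. But $\xi_1'=\lambda(\xi_1-2\xi_3)$ and $\xi_3'=\lambda(2\xi_1-\xi_3)$, and the nonzero orbits of this system are ellipses. Hence the trajectory is zero. LaSalle's principle [9] gives global asymptotic stability. With part 1 and Theorem 2.2, this proves part 2.

For part 3 we use the converse Lyapunov theorem [9, Theorem 4.17]. At $R=64\pi^4$ it gives a smooth, proper, positive definite function $\mathcal V$ with $\mathcal V'<0$ away from $0$. For $R$ slightly larger, separate the critical pair of eigenvalues by linear coordinates $(p,q)$, with $p\in\mathbb C$, that depend continuously on $R$. In a suitable Euclidean norm for $q$,

$$p'=sp+O(|z|^2),\qquad |q|'\le-\beta|q|+O(|z|^2),$$

where $\operatorname{Re}s>0$, and $\beta>0$ and the implied constants are uniform in $R$.

Choose $c_1>0$ so small that, at nonzero points of $\{\mathcal V\le c_1\}$,

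$$|q|'\le-\beta|q|/2\ \text{ if }|p|\le|q|,\qquad (|p|-|q|)'>0\ \text{ if }|p|=|q|.$$

Choose $c_2>c_1$ with $B\subset\{\mathcal V\le c_2\}$. Then choose $R_1$ so that $\mathcal V'<0$ on $\{c_1\le\mathcal V\le c_2\}$ for $64\pi^4<R<R_1$, and fix such an $R$.

Every trajectory from $B$ enters $\{\mathcal V<c_1\}$ and stays there. Almost none tends to $0$, so almost every one reaches a point of that set with $|p|>|q|$. Take $\rho>0$ smaller than this value of $|p|$, and so small that $|p|'>0$ wherever $|q|\le|p|=\rho$. The trajectory has then entered the interior of the compact set

$$S=\{\mathcal V\le c_1,\ |q|^2\le|p|^2,\ |p|\ge\rho\}.$$

This set avoids $0$, and the vector field points strictly inward for each active inequality. For small $h$, the step (2.2) therefore maps $S$ into itself. The iterates follow the trajectory into $S$ and remain there. □

**3.2. No-slip Walls.** Now the modes are coupled and the problem is not self-adjoint. Let $A=-\Delta$ with the boundary conditions of $\theta$. In the linearization of (1.2) with time factor $e^{st}$, where $\operatorname{Re}s>-1$, we have $\omega=\varepsilon s\psi-\Delta\psi$ and $\theta=(s+A)^{-1}\psi_x$. We call $s$ an *eigenvalue* if some nonzero $\psi\in H_0^2$ satisfies, for all $\varphi\in H_0^2$,

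$$\mathcal L_s(\psi,\varphi):=\varepsilon s^2(\psi,\varphi)+(1+\varepsilon)s(\nabla\psi,\nabla\varphi)+(\Delta\psi,\Delta\varphi)+R((s+A)^{-1}\psi_x,\varphi_x)=0. \tag{3.3}$$

Below, $c$, $C$, and the constants in $O(\cdot)$ are absolute. We use $\|D^2\varphi\|=\|\Delta\varphi\|$ on $H_0^2$.

THEOREM 3.3. *There are $c,C>0$ such that the following hold for $0<\varepsilon\le1$ and $R>0$.*

1. *If $\varepsilon R^{3/4}\le c$, no eigenvalue has $\operatorname{Re}s\ge0$.*
2. *If $\varepsilon R^{3/4}\ge C$, some eigenvalue has $\operatorname{Re}s\ge c\min\{\varepsilon R,(R/\varepsilon)^{1/3}\}$.*

*Proof of part 1.* We use a Rellich-type multiplier, with a finite dilation in place of a derivative. Let $s=\gamma+i\sigma$ be an eigenvalue with $\gamma\ge0$. By conjugation we may take $\sigma\ge0$. Put $\varphi=\psi$ in (3.3) and substitute $\psi_x=(s+A)\theta$. The real part is

$$\varepsilon\gamma^2\|\psi\|^2+\gamma\big((1+\varepsilon)\|\nabla\psi\|^2+R\|\theta\|^2\big)+\|\Delta\psi\|^2+R\|\nabla\theta\|^2=\varepsilon\sigma^2\|\psi\|^2=:E. \tag{3.4}$$

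Thus $\gamma\le\sigma$ and $\sigma\ge2\pi^2$. The imaginary part gives $\|\nabla\psi\|^2\le R\|\theta\|^2\le R\sigma^{-2}\|\psi_x\|^2$. Hence

$$\gamma\le\sigma\le\sqrt R. \tag{3.5}$$

Let $\eta=R^{-1/4}<1$. Extend functions by zero to $(0,1)\times(0,\infty)$, and define the unitary operator

$$Uq(x,y)=(1+\eta)^{1/2}q(x,(1+\eta)y).$$

The generator of these dilations is $y\partial_y+\frac12$. So, for $q\in H^1(\Omega)$ vanishing at $y=1$,

$$\|(U^{\pm1}-I)q\|\le C\eta\|q_y\|,\qquad \operatorname{Re}(q,(U-I)q)=-\tfrac12\|(U-I)q\|^2. \tag{3.6}$$

This applies to $\theta$ and $\psi_x$. Because of the no-slip condition, it also applies to $\psi_y$.

Take $\varphi=(U-I)\psi\in H_0^2$. Then $\varphi_x=(U-I)\psi_x$ and $\varphi_y=\eta\psi_y+(1+\eta)(U-I)\psi_y$. By (3.4) and (3.6),

$$\operatorname{Im}\big[s(\nabla\psi,\nabla\varphi)\big]=\sigma\eta\|\psi_y\|^2+O\big((1+\sigma\eta^2)E\big).$$

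The first and third terms of (3.3) are $O(E)$. The fourth equals

$$R\bar s(\theta,(U-I)\theta)+R((U^{-1}-I)\theta,A\theta).$$

The first summand has imaginary part $O((1+\sigma\eta^2)E)$. Since $|s+\lambda|^2\ge\sigma\lambda$, Fourier expansion gives $\|A\theta\|\le\sigma^{-1/2}\|\Delta\psi\|$. The second summand is therefore $O(\eta\sqrt{R/\sigma}\,E)$.

The imaginary part of (3.3), together with $\|\psi_y\|\ge\pi\|\psi\|$, now yields

$$\sigma\eta\le C\varepsilon\sigma^2\big(1+\sigma\eta^2+\eta\sqrt{R/\sigma}\big).$$

By (3.5), $1\le C\varepsilon(\sigma/\eta+\sigma^2\eta+\sqrt{R\sigma})\le3C\varepsilon R^{3/4}$. □

For part 2, approximate eigenfunctions alone are not enough, since a non-self-adjoint problem need not have an eigenvalue nearby. We show instead that a determinant without zeros could not have as large a logarithmic derivative as these functions force. This use of harmonic functions is modeled on work on Toeplitz eigenvalues [15] and on resonances [13].

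*Proof of part 2.* Consider any sequence of parameters with $\varepsilon R^{3/4}\to\infty$. It suffices to find the required eigenvalue for all but finitely many of its terms.

*Step 1: scales.* Eventually (3.2) with $m=n=1$ has a root $s_0$ in the open first quadrant. Put

$$a=\varepsilon s_0+2\pi^2,\qquad b=s_0+2\pi^2,\qquad \alpha=\arg a,\qquad \beta=\arg b,\qquad \eta=|b|^{-1/2}.$$

Then $ab^2=-\pi^2R$, so $\alpha+2\beta=\pi$. Also $0<\alpha\le\pi/3\le\beta$, and

$$\max(2\pi^2,\varepsilon|b|)\le|a|\le|b|,\qquad |a|\sin\alpha=\varepsilon|b|\sin\beta .$$

We distinguish two cases.

- *Case I: $|a|<3\pi^2$.* Then $|b|^2>R/3$ and $\alpha\ge c\varepsilon|b|$.
- *Case II: $|a|\ge3\pi^2$.* Then $\varepsilon|b|\ge|a|-2\pi^2\ge|a|/3$. Hence $\alpha>1/4$ and $3\varepsilon|b|^3\ge\pi^2R$.

In both cases

$$\alpha/\eta\ge c\min\{\varepsilon R^{3/4},R^{1/6}\}\to\infty,\qquad \alpha|b|\ge c\min\{\varepsilon R,(R/\varepsilon)^{1/3}\}. \tag{3.7}$$

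Let $\kappa=e^{i(\pi/2-3\alpha/4)}$ and

$$s=s(\zeta)=s_0+\frac{\alpha|a|b}{\kappa(\varepsilon b+2a)}\,\zeta,\qquad|\zeta|\le\tfrac12 .$$

Since $|\varepsilon b+2a|\ge2|a|$, we have $|s-s_0|\le\alpha|b||\zeta|/2\le|b|/3$. Eventually

$$\operatorname{Re}s_0=|b|\sin(\alpha/2)-2\pi^2\ge\alpha|b|/3 .$$

So $\operatorname{Re}s\ge\alpha|b|/12$, and $|s|$ is comparable to $|b|$. By (3.7), it is enough to show that some $s(\zeta)$ is an eigenvalue.

*Step 2: the symbol.* On $H^2\cap H_0^1$ the form $\mathcal L_s$ is diagonal in the basis $e_{mn}$. We write

$$\frac{\kappa\,\mathcal L_s(\psi,\varphi)}{\alpha|a|b}=\sum g_{mn}(\zeta)\psi_{mn}\overline{\varphi_{mn}},\qquad g_{mn}=\frac{\kappa}{\alpha|a|b}\Big[(\varepsilon s+\lambda)(s+\lambda)-\frac{m^2ab^2}{s+\lambda}\Big].$$

Suppressing indices, define

$$\mu=\lambda-2\pi^2,\qquad\nu=\frac{\mu}{|a|},\qquad\tau=1+\frac\mu b,\qquad w=1+\nu+\frac{m^2}{|\tau|}+\frac{\mu^2}{\alpha|a||b|}.$$

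Here $|\tau|\ge1$ and $-\beta<\arg\tau\le0$, and $|s+\lambda|$ is comparable to $|b\tau|$. At $\zeta=0$,

$$\alpha|a|\,g(0)=\kappa\mu+\kappa\frac{\mu^2}{b}+\kappa\frac{a\mu}{b}\Big(1+\frac1\tau\Big)-\kappa(m^2-1)\frac a\tau . \tag{3.8}$$

When they are nonzero, the first two terms have arguments $\pi/2-3\alpha/4$ and $-\alpha/4$. The third has argument in $[0,5\pi/12]$, because $0\le\arg(1+1/\tau)\le\beta/2$. The fourth, with its sign, has argument in $[-\pi/2+\alpha/4,0]$. Therefore

$$\operatorname{Re}g(0)\ge c\Big(\nu+\frac{\mu^2}{\alpha|a||b|}+\frac{m^2-1}{|\tau|}\Big). \tag{3.9}$$

Differentiation gives

$$g'(\zeta)=1+\frac{(1+\varepsilon)\mu+2\varepsilon(s-s_0)+a\big(m^2b^2/(s+\lambda)^2-1\big)}{\varepsilon b+2a}.$$

Consequently

$$|g'|\le Cw\ \text{ for all modes},\qquad |g'-1|\le C(\nu+|\zeta|)\ \text{ for }m=1. \tag{3.10}$$

Let $\mathcal I=\{(1,1),\dots,(1,K)\}$ be the set of modes with $m=1$ and $\nu\le1$. Outside $\mathcal I$, either $\nu>1$, or else $m\ge2$ and $|\tau|\le2$. So (3.9) gives $\operatorname{Re}g(0)\ge cw$ there.

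On $\mathcal I$ we have $w\le C$ and $|g(0)|\le C\nu$. In Case I this holds because $K=1$ and $\mu=0$. In Case II it follows from (3.8) and $\alpha>1/4$.

By (3.10), there is an absolute $r_0\in(0,\frac12)$ such that, for $|\zeta|\le r_0$ and $0<t\le r_0$,

$$\operatorname{Re}g(\zeta)+1_{\mathcal I}\ge cw,\qquad \operatorname{Re}g(t)\ge ctw\qquad\text{for all modes}, \tag{3.11}$$

$$c(\nu+t)\le\operatorname{Re}g(t)\le|g(t)|\le C(\nu+t)\qquad\text{on }\mathcal I. \tag{3.12}$$

*Step 3: a determinant.* Write $e_j=e_{1j}$ and $g_j=g_{1j}$. Let $P$ be the $L^2$ projection on the span of $e_1,\dots,e_K$, and set

$$\|\varphi\|_w^2=\sum w_{mn}|\varphi_{mn}|^2,\qquad \mathcal B(\psi,\varphi)=\frac{\kappa\,\mathcal L_s(\psi,\varphi)}{\alpha|a|b}+(P\psi,\varphi).$$

For fixed parameters, $\|\cdot\|_w$ is equivalent to the $H^2$ norm on $H^2\cap H^1_0$. By (3.11) and the Lax–Milgram lemma, there are unique $y_j(\zeta)\in H_0^2$, analytic in $|\zeta|<r_0$, with

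$$\mathcal B(y_j,\varphi)=(e_j,\varphi)\qquad(\varphi\in H_0^2).$$

Define the $K\times K$ matrix $Z_{ij}=(y_j,e_i)$ and the function $d(\zeta)=\det(I-Z(\zeta))$. Coercivity and $w\ge1$ give $\|Z\|\le C$ in the spectral norm.

Suppose $(I-Z)p=q$. Then $y=\sum p_jy_j$ satisfies

$$\frac{\kappa\,\mathcal L_s(y,\varphi)}{\alpha|a|b}=\Big(\sum q_je_j,\varphi\Big)\quad(\varphi\in H^2_0),\qquad |p|\le|q|+\|y\|.$$

Taking $q=0$ shows that each zero of $d$ gives an eigenvalue. Taking $\zeta=t$ and using (3.11) shows that

$$\|(I-Z(t))^{-1}\|\le C/t. \tag{3.13}$$

*Step 4: the effect of the walls.* Let $Z_0=\mathrm{diag}(1/(1+g_j))$. We claim that, in the trace norm and uniformly for $|\zeta|<r_0$,

$$K^{-1}\|Z-Z_0\|_{\rm tr}\le C\sqrt{\eta/\alpha}. \tag{3.14}$$

Choose $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[\eta,1-\eta]$, with $|\chi^{(k)}|\le C\eta^{-k}$ for $k\le2$. Put $r_j=(1-\chi(x)\chi(y))e_j$. Then $e_j-r_j\in H_0^2$, and $r_j$ is supported in the boundary layer $\Lambda$ of width $\eta$.

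For $j\le K$ we have $j^2\le|a|\le\eta^{-2}$. In $\Lambda$ we have $|e_j|\le Cj\eta$, and within $\eta$ of the vertical walls $|e_j|\le C\eta$. Hence

$$\|D^kr_j\|\le C|a|^{1/2}\eta^{3/2-k}\quad(k=0,1,2),\qquad \|r_j\|+\|\partial_xr_j\|\le C\eta^{1/2}.$$

For $\varphi\in H_0^2$, Poincaré's inequality in the four strips and the definition of $w$ give

$$\|D^k\varphi\|_{L^2(\Lambda)}\le C\eta^{2-k}\|\Delta\varphi\|,\qquad \|\Delta\varphi\|\le C(\alpha|a||b|)^{1/2}\|\varphi\|_w .$$

Each of the first three terms of $\mathcal L_s(r_j,\varphi)$ is thus bounded by

$$C|a|^{1/2}\eta^{-1/2}\|\Delta\varphi\|\le C\alpha|a||b|\sqrt{\eta/\alpha}\,\|\varphi\|_w. \tag{3.15}$$

For the fourth term recall that $R=|a||b|^2/\pi^2$. In Case II, the Cauchy–Schwarz inequality and the term $m^2/|\tau|$ of $w$ bound it by $CR\eta^{1/2}|b|^{-1}\|\varphi\|_w$. As $\alpha>1/4$, this is at most the right side of (3.15), after enlarging $C$.

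In Case I, use

$$(s+A)^{-1}=s^{-1}\big(I-A(s+A)^{-1}\big),\qquad \lambda/|s+\lambda|\le(\lambda/|s|)^{1/2}.$$

The fourth term is then at most

$$C|b|\,\|\partial_xr_j\|\big(\|\varphi_x\|_{L^2(\Lambda)}+\eta\|\Delta\varphi\|\big)\le C\eta^{-1/2}\|\Delta\varphi\|,$$

and (3.15) applies again. Including the term with $P$, we have shown that

$$|\mathcal B(r_j,\varphi)|\le C\sqrt{\eta/\alpha}\,\|\varphi\|_w\qquad(\varphi\in H^2_0).$$

The function $v_j=(1+g_j)y_j-(e_j-r_j)$ lies in $H_0^2$ and satisfies $\mathcal B(v_j,\varphi)=\mathcal B(r_j,\varphi)$. By coercivity, $\|v_j\|\le C\sqrt{\eta/\alpha}$. Since $|1+g_j|\ge c$, each column of $Z-Z_0$ has Euclidean norm at most $C\sqrt{\eta/\alpha}$. The trace norm is at most the sum of the column norms, which proves (3.14).

*Step 5: the determinant has a zero.* Suppose that, along a subsequence, $d$ has no zero in $|\zeta|<r_0$. Since $\|Z\|\le C$, the harmonic function

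$$H=\log(1+C)-K^{-1}\log|d|$$

is nonnegative. By (3.13), $H(r_0/2)$ is bounded by an absolute constant. Harnack's inequality and the interior gradient estimate give an absolute $C_*$ with

$$K^{-1}|d'(t)/d(t)|=|\nabla H(t)|\le C_*,\qquad 0<t\le r_0/2. \tag{3.16}$$

Fix such a $t$. We have $d'/d=-\operatorname{tr}[(I-Z)^{-1}Z']$. By (3.7), (3.14), and Cauchy's estimate, both $Z-Z_0$ and its derivative at $t$ have trace norm $o(K)$. The matrices $(I-Z)^{-1}$, $(I-Z_0)^{-1}$, and $Z_0'$ stay bounded at $t$. Therefore

$$\frac{d'(t)}{Kd(t)}=\frac1K\sum_{j=1}^K\frac{g_j'(t)}{g_j(t)(1+g_j(t))}+o(1)=\frac1K\sum_{j=1}^K\frac1{g_j(t)}+O(1)+o(1).$$

By (3.10) and (3.12), the $O(1)$ term is bounded independently of $t$.

We have $\nu_{11}=0$ and $\nu_{1j}=\pi^2(j^2-1)/|a|\le j^2/K^2$. So at least $\max(1,\lfloor K\sqrt t\rfloor)\ge K\sqrt t/2$ indices satisfy $\nu_{1j}\le t$. By (3.12), each of them has $\operatorname{Re}(1/g_j(t))\ge c/t$, and the other terms have positive real part. Thus

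$$\liminf\ \operatorname{Re}\frac{d'(t)}{Kd(t)}\ge\frac c{\sqrt t}-C .$$

For small $t$ this contradicts (3.16). □

It remains to pass from the differential equation to the iteration.

COROLLARY 3.4. *Consider (3.1) with no-slip walls, $0<\varepsilon\le1$, and the constants of Theorem 3.3. The following hold for all $M\ge M_0(\varepsilon,R)$.*

1. *If $\varepsilon R^{3/4}\le c$, the origin is stable. For $X_0\ne0$ near it, Ψtc converges for small $\delta_0$, and $\delta_0N_\varepsilon$ has a finite limit.*
2. *If $\varepsilon R^{3/4}\ge C$, the origin is unstable. For almost every $X_0$, $N_\varepsilon/N_0\to\infty$ as $\delta_0\to0$.*

*Proof.* Give $H_0^2$ the inner product $(\Delta\cdot,\Delta\cdot)$. Then (3.3) reads $(I+\mathcal K(s))\psi=0$, with $\mathcal K$ compact and analytic for $\operatorname{Re}s>-1$. The discrete eigenvalue problem is $(I+\Pi_M\mathcal K_M(s))\psi=0$. Here $\Pi_M$ is the orthogonal projection on $\Psi$, and $\mathcal K_M$ uses the Galerkin approximation of $(s+A)^{-1}$. By compactness and density, $\Pi_M\mathcal K_M\to\mathcal K$ in norm, locally uniformly in $s$.

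The derivation of (3.5) applies to the discrete problem. So all discrete eigenvalues with $\operatorname{Re}s\ge0$ lie in the compact half disk $|s|^2\le2R$, $\operatorname{Re}s\ge0$. In case 1, $I+\mathcal K$ is invertible there, and hence so are its approximations for large $M$.

In case 2 let $s_*$ be an eigenvalue with positive real part. It is isolated, by the analytic Fredholm theorem and the coercivity of $\mathcal L_1$. On a small circle about $s_*$, the inverses of the approximations are uniformly bounded for large $M$. If infinitely many approximations had no eigenvalue inside the circle, the maximum principle would bound their inverses at $s_*$. Then $I+\mathcal K(s_*)$ would be invertible, a contradiction.

The statements about Ψtc follow from Theorem 2.2 and Proposition 3.1. □

**4. Conclusion.** For small initial steps, the factor of two observed in [2] can be replaced by an unbounded factor, for the same differential equations in a cavity heated from above. With stress-free walls it can be replaced by the difference between convergence and failure. The DAE form converges at every Rayleigh number in these examples. Among coefficients $\varepsilon\le1$, its zero block can be filled in without loss of stability only up to order $R^{-3/4}$ for no-slip walls and $R^{-1}$ for stress-free walls, and both exponents are sharp.

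We have not computed the no-slip constants, and below the no-slip threshold we have proved only local convergence of the parabolized iteration. Whether the same mechanism causes the nonmonotone residual history reported in [2] remains open.
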